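# Restoring the Decay of Restricted Isometry Constants by Partitioning Unit-Norm Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—The restricted isometry constants (RICs) of a matrix need not decay as their order decreases. We ask whether decay can be restored by splitting the columns into classes. For any real matrix with $N$ unit-norm columns and any $\eta\in(0,1]$, we show that $\lceil kN^\eta\rceil$ classes suffice to give every class $\delta_j\le C\sqrt{j/(\eta k)}\,\delta_k$ for all $j\le k$, where $\delta_k$ is the RIC of the whole matrix. This is the square-root decay of Gaussian matrices. With $R$ classes, $k^2\le R\le N/2$, we obtain $\delta_j\le C(\sqrt{\Lambda j/k}+j/k)\,\delta_k$, where $\Lambda=\ln(N/R)/\ln R$. The coefficient $\sqrt\Lambda$ has the optimal order when $N$ is large, $R\le N^{1/40}$ and $k\ge\Lambda^2$. For larger $R$, Gaussian matrices show that it is optimal, provided $k\gg\ln N$ and $N/R$ exceeds a fixed polynomial in the number of rows.**

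***Index Terms*—Column selection, compressed sensing, paving, restricted isometry constants**

## I. Introduction

Recovery guarantees in compressed sensing are commonly expressed through the restricted isometry constants of Candès and Tao [1]. Write $A_S$ for the submatrix formed by the columns of $A$ indexed by $S$.

**Definition 1.** The *RIC of order $j$* of a real matrix $A$ is
$$\delta_j^A=\max_{|S|\le j}\|A_S^\top A_S-I\|,$$
where $\|\cdot\|$ is the spectral norm.

Throughout, $A$ is an $n\times N$ matrix with unit-norm columns, $2\le k\le N$, and $R$ is a positive integer. The letters $C$ and $c$ denote positive absolute constants whose values may change.

For a Gaussian matrix with normalized columns, $\delta_j^A$ is typically of order $\sqrt{j\ln(eN/j)/n}$, as long as $j\ge2$ and this quantity is small. When $N\ge k^2$, its RICs therefore satisfy
$$\delta_j^A\le C\sqrt{j/k}\;\delta_k^A,\qquad 1\le j\le k. \tag{1}$$
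Profiles of this shape appear as hypotheses in embedding theorems [2], [3]. For a general matrix, the known inequalities between orders [4], [5] limit how fast the RICs can decay, but do not force any decay. Blanchard, Cartis and Tanner [6] showed that $\delta_1,\dots,\delta_k$ can be almost equal, and that $\delta_k<1$ does not make the coherence small.

Each example in [6] comes from adjoining one exceptional column to another matrix, and the defect disappears when that column is set aside. This raises the question studied here. *Is a lack of decay always removable? Can the columns of every matrix be split into classes that obey (1), and how many classes does it take?*

The normalization of the columns is needed for this question. Multiplying a matrix with tiny RICs by $\sqrt{1+\delta}$ makes the RICs of all its column submatrices nearly equal to $\delta$. On the other hand, normalizing a matrix with $\delta_1\le1/2$ increases $\delta_k$ by a factor of at most $4$.

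The closest earlier results concern paving. Bourgain and Tzafriri [7] studied partitions that reduce the spectral norm; see also Tropp [8]. The solution of the Kadison–Singer problem led to the following definitive statement.

**Theorem 1.** (Marcus, Spielman, Srivastava [9]; Ravichandran, Srivastava [10]) *For $\epsilon\in(0,1)$, the columns of $A$ can be partitioned into at most $C\epsilon^{-2}$ classes $T$ with $\|A_T^\top A_T-I\|\le\epsilon\|A^\top A-I\|$.*

This does not answer our question. We have $\|A^\top A-I\|\ge N/n-1$, and a class with $\|A_T^\top A_T-I\|<1$ is no longer underdetermined. Results on random subdictionaries [11], [12] do apply to underdetermined matrices, but they control most supports, whereas an RIC controls all of them. Controlling only the coherence of a class, at the level $C\delta_k^A/\sqrt k$, gives $\delta_j^{A_T}\le Cj\,\delta_k^A/\sqrt k$, which says nothing once $j\ge\sqrt k$.

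Section II states partition theorems that use only $\delta_k^A$, together with lower bounds. Section III contains the proofs.

## II. Main Results

The first theorem shows that decay can always be restored. It does not assume $\delta_k^A<1$.

**Theorem 2.** *For every $R$, the unit-norm columns of $A$ can be partitioned into at most $R$ classes such that, for every class $T$, every $k\in\{2,\dots,N\}$, every $j\le k$ and every $\eta\in(0,1]$,*
$$\delta_j^{A_T}\le C\left(\sqrt{\frac{j}{\eta k}}+\frac1\eta\sqrt{\frac{N^\eta}{R}}\right)\delta_k^A. \tag{2}$$
*If $R\ge kN^\eta$, the second term can be omitted. A randomized greedy algorithm, which uses only the inner products of the columns, finds such a partition with probability at least $1-1/N$.*

In particular, $A$ has at least $N^{1-\eta}/(2k)$ columns on which $\delta_j\le C\sqrt{j/(\eta k)}\,\delta_k^A$ at every order $j\le k$. This submatrix can remain highly underdetermined. If $N=n^3$, $k\le n$ and $\eta=1/10$, it has at least $n^{1.7}/2$ columns.

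Far fewer classes suffice when decay is wanted only down to a fixed fraction of $\delta_k^A$. Taking $\eta=\ln R/(4\ln N)$ in (2) gives the following.

**Corollary 3.** *If $\max\{2,\ln^4N\}\le R\le N$, the classes of Theorem 2 satisfy*
$$\delta_j^{A_T}\le C\left(\sqrt{\frac jk\cdot\frac{\ln N}{\ln R}}+R^{-1/8}\right)\delta_k^A,\qquad j\le k.$$

Some term depending on $R$ is necessary, by a standard type of example from paving theory [13]. Let $W$ be a symmetric Hadamard matrix of order $m\in(R,2R]$ with its diagonal erased. Take as Gram matrix a direct sum of copies of $I+W/(4\sqrt m)$, so that $\delta_k^A\le1/2$. Some class contains two columns from one copy, and hence has $\delta_2^{A_T}\ge\delta_k^A/\sqrt{8R}$. Square-root decay down to $j=2$ therefore needs a number of classes at least proportional to $k$.

Once $R\ge k^2$, the decay is governed by
$$\Lambda=\frac{\ln(N/R)}{\ln R},$$
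which compares the average size of a class with the number of classes.

**Theorem 4.** *If $k^2\le R\le N/2$, the unit-norm columns of $A$ can be partitioned into at most $R$ classes $T$ such that*
$$\delta_j^{A_T}\le C\left(\sqrt{\frac{\Lambda j}{k}}+\frac jk\right)\delta_k^A,\qquad 1\le j\le k. \tag{3}$$

The term $j/k$ cannot be dropped, because every $j$ vertices of a regular simplex with $N$ vertices have $\delta_j=(j-1)/(N-1)$. The last two theorems concern the coefficient $\sqrt\Lambda$. The first gives matrices whose slow decay persists on every large set of columns.

**Theorem 5.** *Let $N$ be sufficiently large and $2\le k,R\le N^{1/40}$. There is a matrix $A$ with $N$ unit-norm columns, at most $C\sqrt N\ln N$ rows and $0<\delta_k^A\le4\sqrt k\,N^{-1/4}$, such that every set $T$ of at least $N/R$ columns satisfies*
$$\delta_j^{A_T}\ge c\,\frac{\sqrt j+\min\{j,\sqrt k,\Lambda\}}{\sqrt k}\;\delta_k^A,\qquad 2\le j\le k.$$

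Every partition into $R$ classes has a class of this size. For $k\ge\Lambda^2$, the bound (3) is thus attained, up to a constant, at $j=\lceil\Lambda\rceil$.

Taking $k=j^2$ for this $j$ gives $\delta_j^{A_T}\ge c\,\delta_k^A$. So the RICs can stay within a constant factor, in some class of every partition, over a range of orders with $k/j$ comparable to $\ln N/\ln R$. By Corollary 3, no substantially longer range survives when $R\ge\ln^4N$.

When there are more classes, Gaussian matrices are themselves extremal.

**Theorem 6.** *Let $A$ have unit-norm columns, with $k\le n$ and $\delta_k^A\le K\sqrt{k\ln N/n}$. If $N^{1/40}\le R\le N/(16n)^4$, then every set $T$ of at least $N/R$ columns satisfies*
$$\delta_j^{A_T}\ge\frac cK\sqrt{\frac{\Lambda j}{k}}\;\delta_k^A,\qquad \ln(N/R)\le j\le k.$$

Normalized Gaussian matrices with $n\ge Ck\ln N$ typically satisfy the hypothesis on $\delta_k^A$ with an absolute constant $K$. If $k$ is a sufficiently large multiple of $\ln N$, the term $j/k$ in (3) is negligible at $j=\lceil\ln(N/R)\rceil$, so $\sqrt\Lambda$ again has the optimal order.

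## III. Proofs of Main Results

Write $[N]=\{1,\dots,N\}$. For a vector $v$, let $v_S$ be its restriction to $S$, and let $v_r^*$ be its $r$th largest absolute entry. For a symmetric $N\times N$ matrix $H$, let $H_S$ be the principal submatrix on $S$. Let $Z_f(T)$ be the set of sums of $f$ vectors from $\{\pm e_i:i\in T\}$, with repetition allowed. It has at most $(2|T|)^f$ elements.

In Theorems 2 and 4 we may assume $\delta_k^A>0$. Put
$$H=\frac{A^\top A-I}{3\delta_k^A},$$
which has zero diagonal. Suppose that $x$ is supported on $S$, where $k<s=|S|\le2k$, and let $U$ be a uniformly random $k$-subset of $S$. Then
$$\mathbb E\,x_U^\top H_Ux_U=\frac{k(k-1)}{s(s-1)}\,x^\top Hx,\qquad \mathbb E\|x_U\|_2^2=\frac ks\|x\|_2^2.$$
As in [5], it follows that $\|H_S\|\le(s-1)/(3(k-1))\le1$. Consequently, for every $k$-sparse $z$,
$$\|(Hz)_J\|_2\le\|z\|_2\quad(|J|\le k),\qquad (Hz)_m^*\le\|z\|_2\sqrt{\frac1k+\frac1m}\quad(m\le N). \tag{4}$$
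The second inequality follows by applying the first to the $\min\{m,k\}$ largest entries.

Both partition theorems rest on the next lemma. It deduces an RIC bound from information about the finite sets $Z_f(T)$, even though the largest entries of $Hz$ are left uncontrolled. Maurey's empirical method, as used in [14], bounds the median entry of $Hx$. Deleting coordinates one at a time then bounds the quadratic form.

**Lemma 7.** *Let $T\subset[N]$, $j\ge1$, $L\ge2$ and $\alpha,p\ge0$. Suppose that*

*(i) $H_{il}^2\le\alpha^2+p$ for all $i,l\in T$;*

*(ii) $((Hz)_T)^*_r\le\|z\|_2\sqrt{\alpha^2+p/r}$ whenever $1\le f\le j$, $z\in Z_f(T)$ and $Lf\le r\le|T|$.*

*Then every $S\subset T$ with $|S|\le j$ satisfies*
$$\|H_S\|\le C\left(\alpha\sqrt{Lj}+\sqrt{pL(L+\ln j)}\right).$$

*Proof.* Put $\nu=p(L+\ln j)$. Let $y$ have support $S\subset T$, with $1\le s=|S|\le j$. We first show that
$$((Hy)_S)^*_{\lceil s/2\rceil}\le C\left[\left(\alpha\sqrt L+\sqrt{p/s}\right)\|y\|_2+\sqrt{L\nu}\,\frac{\|y\|_1}{s}\right]. \tag{5}$$

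If $s<4L$, then (i) bounds every entry of $(Hy)_S$ by $(\alpha+\sqrt p)\|y\|_1$. This gives (5), because $\|y\|_1\le2\sqrt L\|y\|_2$ and $\sqrt p\le4\sqrt{L\nu}/s$.

Now let $s\ge4L$. For $l\in T$, bound the entries of $(He_l)_T$ of rank below $L$ by (i), and the others by (ii) with $f=1$. This gives
$$\|(He_l)_S\|_2^2\le s\alpha^2+\nu. \tag{6}$$
Set $f=\lfloor s/(4L)\rfloor\ge s/(8L)$ and $\sigma=\|y\|_1/\sqrt f$. Let $z$ be the sum of $f$ independent vectors, each equal to $\operatorname{sign}(y_l)e_l$ with probability $|y_l|/\|y\|_1$. The vector $w=\|y\|_1z/f$ has mean $y$. By independence and (6),
$$\mathbb E\|w-y\|_2^2\le\sigma^2,\qquad \mathbb E\|(H(w-y))_S\|_2^2\le\sigma^2(s\alpha^2+\nu).$$
By Markov's inequality, we can fix an outcome in which both squared norms are at most four times these bounds.

Let $h=\lceil s/4\rceil$. Then $h\ge Lf$ and $2h-1\le\lceil s/2\rceil$. Apply the inequality $(u+v)^*_{2h-1}\le u_h^*+v_h^*$ to $u=(Hw)_S$ and $v=(H(y-w))_S$. Using (ii) for $u$, and $v_h^*\le\|v\|_2/\sqrt h$ for $v$, we obtain
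$$((Hy)_S)^*_{\lceil s/2\rceil}\le(\|y\|_2+2\sigma)\sqrt{\alpha^2+4p/s}+4\sigma\sqrt{\alpha^2+\nu/s}.$$
Since $p\le\nu$ and $\sigma\le\sqrt{8L/s}\,\|y\|_1\le\sqrt{8L}\,\|y\|_2$, this proves (5).

Next let $x$ be a $j$-sparse unit vector supported in $T$. We set its nonzero coordinates to zero one at a time. Suppose that the current vector is $y$, with support $S$ of size $s$, and put $r=\lceil s/2\rceil$. At most $r-1$ indices in $S$ have $|y_i|>y_r^*$, and at most $r-1$ have $|(Hy)_i|>((Hy)_S)_r^*$. Since $2(r-1)<s$, some $i\in S$ has neither property.

Set that coordinate to zero. Because $H_{ii}=0$, this subtracts exactly $2y_i(Hy)_i$ from $y^\top Hy$. Moreover,
$$|y_i|\le x_r^*,\qquad \|y\|_2\le1,\qquad \|y\|_1\le x_1^*+\dots+x_s^*.$$
Summing over the steps and using (5), with $x^*_r=0$ beyond the support of $x$, we get
$$|x^\top Hx|\le C\sum_{s\le j}x^*_{\lceil s/2\rceil}\left[\alpha\sqrt L+\sqrt{\frac ps}+\sqrt{L\nu}\;\frac{x_1^*+\dots+x_s^*}{s}\right].$$
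We have $\sum_s(x^*_{\lceil s/2\rceil})^2\le2$ and $\sum_{s\le j}p/s\le\nu$. Hardy's inequality gives $\sum_s\big((x_1^*+\dots+x_s^*)/s\big)^2\le4$. The Cauchy–Schwarz inequality now yields $|x^\top Hx|\le C(\alpha\sqrt{Lj}+\sqrt{L\nu})$. $\square$

To prove Theorem 2, we choose the classes at random while separating strongly correlated columns. A short sum $z$ determines the small set of positions where $Hz$ is large, and a random class rarely contains many of them. This use of a short description is in the spirit of Kleitman and Winston [15].

*Proof of Theorem 2.* If $R\ge N$, use singletons. Otherwise, process the columns in order. For column $i$, forbid the classes of the $\lfloor R/2\rfloor$ earlier columns having the largest absolute inner products with it, or of all earlier columns if there are fewer. Assign $i$ to a uniformly random class among those not forbidden.

If $l<i$ lie in the same class, then (4) gives
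$$H_{il}^2\le\left((He_i)^*_{\lfloor R/2\rfloor+1}\right)^2\le\frac1k+\frac2R. \tag{7}$$

At least $R/2$ classes are available at each step. Hence any $r$ specified columns all enter a specified class with probability at most $(2/R)^r$.

For each $f\ge1$ and $z\in Z_f([N])$, order $[N]$ by decreasing $|(Hz)_i|$, breaking ties by index. This order does not depend on $k$. A given class contains at least $r$ of the first $m$ indices with probability at most
$$\binom mr\left(\frac2R\right)^r\le\left(\frac{6m}{rR}\right)^r.$$
Call this event *rare* if the right side is at most $N^{-7f}$. For each $f$ there are at most $N^{2f+3}$ choices of $z$, $m$, $r$ and the class. The probability that some rare event occurs is therefore at most $\sum_{f\ge1}N^{3-5f}\le1/N$. Fix an outcome in which none occurs.

Let $T$ be a class, and fix $k$ and $\eta$. Put
$$L=\frac{14}{\eta},\qquad p=\frac{6N^{\eta/2}}{R},\qquad \alpha=\frac1{\sqrt k}.$$
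Condition (i) of Lemma 7 follows from (7). To check (ii), let $f\le k$, $z\in Z_f(T)$ and $Lf\le r\le|T|$. Let $m$ be the position of the $r$th element of $T$ in the order defined by $z$. The corresponding event has occurred, so it is not rare. Thus
$$\frac1m<\frac{6N^{7f/r}}{rR}\le\frac pr,$$
and (4) gives (ii).

Since $\ln j\le\ln N\le(2/\eta)N^{\eta/2}$, we have $pL(L+\ln j)\le CN^\eta/(\eta^2R)$. Lemma 7 now proves (2).

Finally, suppose that $R\ge kN^\eta$. For $j\ge1/\eta$, the second term in (2) is at most the first. For $j<1/\eta$, (7) gives $\|H_S\|\le j\sqrt{3/k}\le\sqrt{3j/(\eta k)}$ whenever $S\subset T$ and $|S|\le j$. $\square$

Theorem 4 requires a further gain when the classes are small. We use the counting argument of Kővári, Sós and Turán [16].

**Lemma 8.** *If $J_1,\dots,J_D\subset V$ have average size at least $\rho|V|$, and $t$ is an integer with $1\le t\le\rho D/2$, then some $t$ of these sets have at least $(\rho/2)^t|V|$ common elements.*

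*Proof.* An element belonging to $d$ of the sets belongs to $t$ randomly chosen ones with probability $\binom dt/\binom Dt\ge(\max\{d-t,0\}/D)^t$. This bound is convex and nondecreasing in $d$, and the average of $d$ is at least $\rho D$. Apply Jensen's inequality. $\square$

**Lemma 9.** *Let $M\ge4$ and $t\ge1$ be integers. Every set $V$ of at least $kM^{8t}$ columns contains a set $T$ of $M$ columns with*
$$\delta_j^{A_T}\le C\left(\sqrt{\frac{j}{tk}}+\frac jk\right)\delta_k^A,\qquad 1\le j\le k.$$

*Proof.* Put
$$\rho=M^{-5},\qquad D=2tM^5,\qquad \alpha_f=\sqrt{\frac1{tk}+\frac f{k^2}}.$$
Call a nonzero vector $z$, supported in $V$ with $f\le M$ nonzero entries, *bad* if $(Hz)_i>\alpha_f\|z\|_2$ for at least $\rho|V|$ indices $i\in V$.

We claim that there are no $D$ bad vectors with the same $f$ and pairwise disjoint supports. Suppose otherwise, and normalize them. Since $(\rho/2)^t|V|\ge k$, Lemma 8 gives $t$ of them whose sum $y$ satisfies $(Hy)_i>t\alpha_f$ on a set $J$ of $k$ indices. Split $y$ into $\lceil tf/k\rceil$ disjointly supported $k$-sparse pieces. By (4), the Cauchy–Schwarz inequality and $\|y\|_2=\sqrt t$,
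$$t\alpha_f\sqrt k<\|(Hy)_J\|_2\le\sqrt{t\,(1+tf/k)}=t\alpha_f\sqrt k,$$
a contradiction.

For each $f\le M$, take a maximal family of bad vectors with disjoint supports of size $f$, and remove these supports from $V$. At most $DM^2=2tM^7\le|V|/2$ indices are removed. The remaining set $V'$ supports no bad vector.

Draw $v_1,\dots,v_M$ uniformly from $V'$ without replacement, and let $T$ be the set drawn. Fix $f\ge1$ and $\zeta\in Z_f([M])$, and put $z=\sum_a\zeta_ae_{v_a}$. Condition on those $v_a$ with $\zeta_a\ne0$, and call an index $i\in V$ *large* if $|(Hz)_i|>\alpha_f\|z\|_2$. Neither $z$ nor $-z$ is bad, so at most $2\rho|V|$ indices are large.

Each further draw is uniform on at least $|V'|-M\ge|V|/4$ indices. Hence $f$ specified further draws are all large with probability at most $(8\rho)^f$. Summing over $f$, $\zeta$ and the specified draws gives at most
$$\sum_{f\ge1}(2M)^fM^f(8\rho)^f=\sum_{f\ge1}(16M^{-3})^f<1.$$

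We can therefore choose $T$ so that, for every $f$ and $z\in Z_f(T)$, fewer than $f$ indices of $T$ outside the support of $z$ are large. Taking $f=1$ gives $|H_{il}|\le\alpha_1$ for all $i,l\in T$. In general, $((Hz)_T)_r^*\le\alpha_f\|z\|_2$ for $r\ge2f$. For each $j$, apply Lemma 7 with $L=2$, $p=0$ and $\alpha=\alpha_j$. $\square$

*Proof of Theorem 4.* Suppose first that $\Lambda\ge1/100$, and take $\eta=\ln R/(2\ln N)$. Then $kN^\eta=k\sqrt R\le R$ and $1/\eta=2(1+\Lambda)\le202\Lambda$. Theorem 2 gives (3).

Suppose now that $\Lambda<1/100$. Since $R^\Lambda=N/R\ge2$, we have $R\ge2^{100}$. Put
$$M=\lceil2N/R\rceil,\qquad t=\left\lfloor\frac1{100\Lambda}\right\rfloor\ge\frac1{200\Lambda}.$$
Then $4\le M\le R^{3\Lambda}$, and so $kM^{8t}\le R^{0.74}\le R/2$.

While at least $R/2$ columns remain, use Lemma 9 to remove a class of $M$ columns. This produces at most $N/M\le R/2$ classes, each satisfying (3). The remaining columns form fewer than $R/2$ singleton classes, whose RICs vanish. $\square$

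For Theorem 5 we plant small groups of equally correlated columns. There are enough groups that every large set contains one, but they overlap too little to make $\delta_k^A$ large. The groups come from the random construction of hypergraphs without short cycles due to Erdős and Hajnal [17].

*Proof of Theorem 5.* Put
$$\ell=\min\left\{\lceil\sqrt k\,\rceil,\ \left\lfloor\frac{\ln N}{20\ln R}\right\rfloor\right\}.$$
Then $2\le\ell\le\ln N$ and $\ell\ge\min\{\sqrt k,\Lambda/40\}$. Draw $m=\lceil N^{6/5}\rceil$ independent, uniformly random $\ell$-subsets of $[N]$, called blocks. A *$t$-cycle* consists of $t$ distinct draws and $t$ distinct points $v_1,\dots,v_t$, such that the $a$th of these blocks contains $v_a$ and $v_{a+1}$, with indices taken modulo $t$.

Each of the following holds with probability tending to one, uniformly in $k$ and $R$.

1. Every $T$ with $|T|\ge N/R$ contains at least $N^{11/10}/2$ blocks. Indeed, a block lies in $T$ with probability at least $(2R)^{-\ell}\ge N^{-1/10}$. By Chernoff's inequality, the total failure probability is at most $2^N\exp(-N^{11/10}/8)$.
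2. Every point lies in at most $N^{1/4}$ blocks. The mean is at most $2N^{1/5}\ln N$, and Chernoff's inequality applies again.
3. There are at most $N$ cycles of length $2$, $3$ or $4$. Their expected number is at most $\sum_{t=2}^4m^tN^t(\ell/N)^{2t}=O(N^{4/5}\ln^8N)$.

Fix such an outcome, and delete one block from each of these cycles. Join two points if they lie in a common remaining block, and let $W$ be the adjacency matrix of this graph. Every $T$ as above still contains at least $N^{11/10}/3$ blocks, any two of which share at most one point. So $T$ contains an $\ell$-clique, and also a point with at least $N^{1/10}/3\ge k$ neighbors in $T$.

Since no short cycles remain, adjacent points have $\ell-2$ common neighbors, and nonadjacent points have at most one. For $|S|\le k$, we thus have the entrywise inequality
$$W_S^2\le kI+\ell W_S+\mathbf 1\mathbf 1^\top.$$
Testing it on a nonnegative Perron eigenvector gives $\|W_S\|^2\le2k+\ell\|W_S\|$. Hence $\|W_S\|\le\ell+\sqrt{2k}\le3.5\sqrt k$.

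Let $\tau=N^{-1/4}$. Summing over the remaining blocks $b$, we have
$$W=\sum_b\left(\mathbf 1_b\mathbf 1_b^\top-\operatorname{diag}\mathbf 1_b\right).$$
By property 2, $G=I+\tau W$ is positive semidefinite. Write $G=B^\top B$ with $B$ square, and note that $\|G_S\|\le2$ for $|S|\le k$.

To reduce the number of rows, let $\Phi$ be an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries. On a fixed subspace of dimension at most $s\le n$, its singular values lie within $(\sqrt s+u)/\sqrt n$ of $1$, except with probability $2e^{-u^2/2}$ [18, Theorem II.13]. Take $u^2=8s\ln N$ and a union bound over the ranges of the matrices $B_S$ with $|S|=s\le k$. For $n\ge Ck\ln N$, this gives a $\Phi$ with
$$\|(B^\top\Phi^\top\Phi B-G)_S\|\le C\sqrt{|S|\ln N/n},\qquad |S|\le k.$$
In particular, the columns of $\Phi B$ have norms $1+O(\sqrt{\ln N/n})$, so normalizing them changes only the constant. With $n=\lceil C\tau^{-2}\ln N\rceil$, we obtain a matrix $A$ with unit-norm columns and
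$$\|(A^\top A-I-\tau W)_S\|\le\tau\sqrt{|S|}/4,\qquad |S|\le k. \tag{8}$$
It follows that $\delta_k^A\le4\tau\sqrt k$.

Now let $|T|\ge N/R$ and $2\le j\le k$. A point together with $j-1$ of its neighbors in $T$ gives $\|W_S\|\ge\sqrt{j-1}$. A clique in $T$ with $i=\min\{j,\ell\}$ points gives $\|W_S\|=i-1$. By (8),
$$\delta_j^{A_T}\ge\frac\tau4\max\{\sqrt j,\,i\}\ge\frac{\max\{\sqrt j,\min\{j,\ell\}\}}{16\sqrt k}\,\delta_k^A.$$
The lower bound on $\ell$ completes the proof. $\square$

The last proof combines the Welch bound [19] with Lemma 8 to find a block of inner products of one sign.

*Proof of Theorem 6.* Let $M=|T|\ge(16n)^4$ and $G=A_T^\top A_T$. Since $G$ has trace $M$ and rank at most $n$, the sum of its squared entries is at least $M^2/n$.

Put $X_{uv}=8nG_{uv}^2$ for $u\ne v$, and $X_{uu}=0$. The average of $X$ over all $M^2$ pairs is at least $4$. Let $\rho_a$ be the fraction of pairs with $X_{uv}>2^a$. The inequality
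$$X\le1+\sum_{a\ge0}2^a\,\mathbf 1[X>2^a]$$
gives $\sum_a2^a\rho_a\ge3$. Hence $\rho_a\ge4^{-a}$ for some $a\ge0$, and necessarily $2^a\le8n$.

For one choice of sign, the sets
$$J_u=\left\{v\in T\setminus\{u\}:\ \pm G_{uv}>\sqrt{2^a/(8n)}\right\},\qquad u\in T,$$
have average size at least $\rho M$, where $\rho=2^{-2a-1}$. Let
$$t=\min\left\{\lfloor j/2\rfloor,\ \left\lfloor\frac{\log_2M}{4a+4}\right\rfloor\right\}.$$
The bounds $M\ge(16n)^4$ and $j\le n$ ensure that $1\le t\le\rho M/2$. By Lemma 8, some $t$ of the sets $J_u$ share at least $2^{-(2a+2)t}M\ge\sqrt M\ge j$ elements.

Thus $G-I$ contains a $t\times\lfloor j/2\rfloor$ block whose entries have one sign and magnitude at least $\sqrt{2^a/(8n)}$. This block involves at most $j$ indices. Since $2^a\ge a+1$,
$$\left(\delta_j^{A_T}\right)^2\ge\frac{t\lfloor j/2\rfloor2^a}{8n}\ge c\,\frac{j\min\{j,\ln M\}}{n}\ge c\,\frac{j\ln(N/R)}{n}.$$
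On the other hand, $\ln N\le40\ln R$ gives
$$\frac{\Lambda j}{k}\left(\delta_k^A\right)^2\le40K^2\,\frac{j\ln(N/R)}{n}.$$
Comparing the two bounds proves the theorem. $\square$

## IV. Conclusions

The RICs of a matrix with unit-norm columns may show no decay, but $\lceil kN^\eta\rceil$ classes always restore square-root decay at every order up to $k$, with constant $C\eta^{-1/2}$. It was suggested in [6] that the search for good measurement matrices need not imitate the RIC behavior of random ensembles. Any matrix found in this way nevertheless contains, after normalization, at least $N^{1-\eta}/(2k)$ columns that obey the Gaussian decay bound with this constant.

Two points are not settled here. When $\Lambda$ is large, our upper and lower bounds agree at orders $j$ comparable to $\Lambda$, provided $k\ge\Lambda^2$, but may differ by a factor of up to $C\sqrt\Lambda$ at other orders. Also, the matrices of Theorem 5 have small $\delta_k^A$, and we do not know whether the factor $\sqrt\Lambda$ can be reduced for large $\Lambda$ when $\delta_k^A$ is bounded below.

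## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, pp. 4203–4215, 2005.

[2] S. Oymak, B. Recht, and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," *Inf. Inference*, vol. 7, pp. 707–726, 2018.

[3] S. Mendelson, "Column randomization and almost-isometric embeddings," arXiv:2103.05237, 2021.

[4] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, pp. 301–321, 2009.

[5] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," *IEEE Trans. Inform. Theory*, vol. 60, pp. 4999–5006, 2014.

[6] J. D. Blanchard, C. Cartis, and J. Tanner, "Decay properties of restricted isometry constants," *IEEE Signal Process. Lett.*, vol. 16, pp. 572–575, 2009.

[7] J. Bourgain and L. Tzafriri, "On a problem of Kadison and Singer," *J. Reine Angew. Math.*, vol. 420, pp. 1–43, 1991.

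[8] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, vol. 185, pp. 67–82, 2008.

[9] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, pp. 327–350, 2015.

[10] M. Ravichandran and N. Srivastava, "Asymptotically optimal multi-paving," arXiv:1706.03737, 2017.

[11] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1–24, 2008.

[12] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," arXiv:1506.06345, 2015.

[13] P. G. Casazza, D. Edidin, D. Kalra, and V. I. Paulsen, "Projections and the Kadison–Singer problem," *Oper. Matrices*, vol. 1, pp. 391–408, 2007.

[14] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

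[15] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, pp. 167–172, 1982.

[16] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, pp. 50–57, 1954.

[17] P. Erdős and A. Hajnal, "On chromatic number of graphs and set-systems," *Acta Math. Acad. Sci. Hungar.*, vol. 17, pp. 61–99, 1966.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.

[19] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory*, vol. 20, pp. 397–399, 1974.
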